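\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cseq}{\operatorname{Cost}_{\mathrm{seq}}}
\newcommand{\Cpre}{\operatorname{Cost}_{\mathrm{pre}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

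\title{The simulation cost of Wasserstein ball sensitivity indices\\ for bounded stochastic codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The influence of a group of inputs on a stochastic computer code can be measured by an index built on $q$-Wasserstein balls. In this paper, we determine how many runs are needed to estimate it with error $N^{-1/2}$. We consider codes with outputs in $[0,1]$, with no regularity in the inputs, under a margin condition of exponent $\alpha\in(0,1]$ on near ties between distances. The answer is governed by $\kappa=(2q+1)/(3\alpha)$. First, the estimator of Fort, Klein and Lagnoux, with $N$ pairs of inputs and $n\to\infty$ replications, is $\sqrt N$-consistent for every such code if and only if $\liminf n/N^\kappa>0$. Second, if $\kappa>1$, the worst-case cost of the best sequential design has order exactly $N^\kappa$. Third, if $q>1+\alpha/2$, that of the best design chosen in advance has order exactly $N^{\kappa+1/6}$. For $q=2$ and $\alpha=1$, the three budgets are $N^{8/3}$, $N^{5/3}$ and $N^{11/6}$, whereas the known guarantee asks for more than $N^5$ runs. The lower bounds assume atomless inputs and a large enough margin constant. They come from explicit codes whose output laws have four atoms.
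\end{abstract}

\section{Introduction}

Many simulators used in science and engineering are random: calling them twice with the same inputs gives two different answers. The object of interest is then the law of the output. Since each call may be expensive, a sensitivity analysis of this law is useful only if it can be completed with a reasonable number of runs.

For deterministic codes, the variance-based indices of Sobol \cite{Sobol} have been complemented by indices that involve the whole distribution of the output \cite{GKL}, and these have been extended to outputs in a metric space \cite{GKLM}. All of them can be estimated with error of order $N^{-1/2}$ from $2N$ runs \cite{GKLM}.

Fort, Klein and Lagnoux \cite{FKL} applied this construction to stochastic codes. They regard the output law as a point of a Wasserstein space and use indicators of balls as test functions. Their estimator replaces each of $2N$ output laws by the empirical measure of $n$ replications. They prove a central limit theorem provided that near ties between distances are rare and that $n$ is large. For bounded outputs and the quadratic Wasserstein distance, their condition may require $n\gg N^4$, even under the strongest possible assumption on near ties. To our knowledge, no lower bound specific to this problem was known.

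In this work, we find how far that result can be improved for codes with outputs in $[0,1]$ that satisfy a polynomial margin condition. Consider the case just mentioned, with atomless inputs and a large enough margin constant. Then the exact threshold for $n$ is $N^{5/3}$, and no other estimator using the same design can lower it by more than a logarithmic factor. Changing the design saves a further factor $N$, and no more: a sequential procedure succeeds with $O(N^{5/3})$ runs \emph{in total}, and every procedure needs that many. If the design must be chosen before any output is seen, the exact order is $N^{11/6}$. In particular, the best error achievable on this class with $B$ runs has order $B^{-3/10}$.

These exponents have a geometric origin. The index compares the distances from a centre to two other measures. Such a comparison is delicate when the three measures are close together, and the margin condition limits how often this happens. Our two main ingredients are an inequality that quantifies this trade-off and a family of codes that attains it. The statistical tools that we combine with them are known, and are credited in Sections \ref{ssec:art1} and \ref{ssec:art2}.

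Section \ref{sec:frame} sets up the problem. Section \ref{sec:ties} contains the inequality and the extremal codes. Designs with equal replications are studied in Section \ref{sec:equal}, and arbitrary designs in Section \ref{sec:any}. The longer proofs are in the appendix.

\section{The ball index of a stochastic code}\label{sec:frame}

The input $X=(X_1,\dots,X_p)$ has independent components with values in Polish spaces, and its law is known. We fix $\bu\subset\{1,\dots,p\}$ and write $X=(X_\bu,X_{\sim\bu})$. A \emph{code} is a Markov kernel $x\mapsto\mu_x$ from the input space to $[0,1]$. A \emph{run} at $x$ returns a new independent draw from $\mu_x$. As in \cite{FKL}, the internal randomness of the code is neither observed nor controlled.

We fix $q\in[1,\infty)$ and write $W$ for the $q$-Wasserstein distance. In terms of quantile functions,
\[
W^q(\nu,\nu')=\int_0^1|F_\nu^-(v)-F_{\nu'}^-(v)|^q\,dv .
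\]
We address the following questions about the index defined in \eqref{eq:S} below.
\begin{description}
\item[Question 1] How many replications does the design of \cite{FKL} need to reach the error $N^{-1/2}$?
\item[Question 2] How many runs does the best design need?
\item[Question 3] What is lost if the design is chosen in advance?
\end{description}

\subsection{Definition and assumptions}

Let $\mu_1,\mu_2,\mu_3$ be the output laws at three independent copies of $X$. Let $\mu_3^\bu$ be the Pick-Freeze version of $\mu_3$, obtained by keeping the coordinates in $\bu$ of the third input and resampling the others. Put
\[
T(\nu_1,\nu_2,\nu_3)=\ind_{\{W(\nu_1,\nu_3)\le W(\nu_1,\nu_2)\}},\qquad
T=T(\mu_1,\mu_2,\mu_3),\qquad T^\bu=T(\mu_1,\mu_2,\mu_3^\bu).
\]
The index $S^\bu_{2,W_q}$ of \cite{FKL} is
\begin{equation}\label{eq:S}
S=\frac{\E[\Cov(T,T^\bu\mid\mu_1,\mu_2)]}{\E[\Var(T\mid\mu_1,\mu_2)]}.
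\end{equation}

\begin{definition}
Let $\alpha\in(0,1]$ and $K>0$. We denote by $\cC$ the class of codes such that $\Gamma=W(\mu_1,\mu_2)-W(\mu_1,\mu_3)$ satisfies the \emph{margin condition}
\begin{equation}\label{eq:M}
\P(|\Gamma|\le t)\le Kt^\alpha\qquad\text{for all }t>0 .
\end{equation}
\end{definition}

This is the polynomial form of the assumption on near ties in \cite[Proposition 5.1]{FKL}. It holds with $\alpha=1$ if $W(\mu_1,\mu_2)$ has a uniformly bounded density given $\mu_1$. No larger exponent is possible, because two i.i.d.\ variables in $[0,1]$ are within $1/k$ of each other with probability at least $1/k$, for every integer $k\ge1$. Throughout,
\[
\kappa=\frac{2q+1}{3\alpha},\qquad\beta=\frac1\kappa .
\]
Note that $\kappa\ge1$, with equality only for $q=\alpha=1$. The letters $c,C$ denote positive constants that depend only on $(q,\alpha,K)$ and may change from line to line.

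Our upper bounds need no other assumption. Our lower bounds assume
\begin{equation}\label{eq:L}
\text{the laws of $X_\bu$ and $X_{\sim\bu}$ have no atoms, and }K\ge K_0,\tag{L}
\end{equation}
where $K_0=K_0(q)$ is given by Proposition \ref{prop:codes}.

\begin{lemma}\label{lem:pi}
For a code in $\cC$, the denominator in \eqref{eq:S} is $1/6$, and $S=1-3\pi$ with $\pi=\P(T\ne T^\bu)$.
\end{lemma}
\begin{proof}
By \eqref{eq:M}, the law of $W(\mu_1,\mu_2)$ given $\mu_1$ almost surely has no atoms. Hence $\E[T\mid\mu_1,\mu_2]$ is uniform on $[0,1]$, and the denominator is $\int_0^1v(1-v)\,dv=1/6$. The denominator minus the numerator is $\E[T-TT^\bu]=\pi/2$.
\end{proof}

\subsection{Outline of the answers to Questions 1 to 3}

The table gives the total number of runs for an error of order $N^{-1/2}$ on $\cC$. The first row is the previously known sufficient budget, up to a diverging factor. Under \eqref{eq:L}, the other rows are exact orders.
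\begin{center}
\begin{tabular}{l|c|c}
 & general case & $q=2$, $\alpha=1$\\\hline
Estimator of \cite{FKL}, by \cite[Proposition 5.1]{FKL} & $N^{1+q+q/\alpha}$ & $N^5$\rule{0pt}{2.6ex}\\
Estimator of \cite{FKL}, by Theorem \ref{th:clt} & $N^{1+\kappa}$ & $N^{8/3}$\\
Best preassigned design, $q>1+\alpha/2$ (Theorem \ref{th:pre}) & $N^{\kappa+1/6}$ & $N^{11/6}$\\
Best sequential design, $\kappa>1$ (Theorem \ref{th:seq}) & $N^{\kappa}$ & $N^{5/3}$
\end{tabular}
\end{center}

\section{Near ties in Wasserstein spaces}\label{sec:ties}

\subsection{A three-point inequality}

With $n$ replications, the error on $W$ can be of order $n^{-1/(2q)}$, but the error on $W^q$ is at most of order $n^{-1/2}$. We therefore write $T=\ind_{\{\Delta\ge0\}}$, where
\[
\Delta=W^q(\mu_1,\mu_2)-W^q(\mu_1,\mu_3),
\]
and transfer the margin condition from $\Gamma$ to $\Delta$.

\begin{prop}\label{prop:three}
For every code in $\cC$, every probability measure $\nu$ on $[0,1]$ and all $s,t>0$,
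\begin{align}
\P(W(\nu,\mu_2)\le s)&\le Cs^{\alpha/2},\label{eq:ball}\\
\P(|\Delta|\le t)&\le Ct^{\beta}.\label{eq:three}
\end{align}
\end{prop}
\begin{proof}
Since $|\Gamma|\le W(\mu_2,\mu_3)$, we have $\P(W(\mu_2,\mu_3)\le s)\le Ks^\alpha$. Let $b(\nu)$ be the left-hand side of \eqref{eq:ball}. Then $b(\nu)^2\le\P(W(\mu_2,\mu_3)\le2s)$, which proves \eqref{eq:ball}. Moreover, $\E[b(\mu_1)]\le Ks^\alpha$.

Call $\rho=\max\{W(\mu_1,\mu_2),W(\mu_1,\mu_3)\}$ the \emph{radius} of the comparison. We have
\[
\P(\rho\le s)=\E[b(\mu_1)^2]\le Cs^{3\alpha/2}
\qquad\text{and}\qquad|\Delta|\ge\rho^{q-1}|\Gamma| .
\]
Thus $\P(|\Delta|\le t)\le Cs^{3\alpha/2}+K(ts^{1-q})^\alpha$. Taking $s=t^{2/(2q+1)}$ gives \eqref{eq:three}.
\end{proof}

Let $\widehat\Delta_n$, $\widehat T_n$ and $\widehat T_n^\bu$ be obtained by replacing each output law by the empirical measure of $n$ runs.

\begin{lemma}\label{lem:conc}
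For any three fixed probability measures $\mu_1,\mu_2,\mu_3$ on $[0,1]$ and any $t\ge0$,
\begin{equation}\label{eq:conc}
\P(|\widehat\Delta_n-\Delta|\ge t)\le6\exp\bigl(-nt^2/(8q^2)\bigr).
\end{equation}
For a code in $\cC$, with random inputs, and any $\lambda\ge0$,
\begin{align}
\P\bigl(\widehat T_n\ne T,\ |\widehat\Delta_n|\ge\lambda n^{-1/2}\bigr)&\le Ce^{-c\lambda^2}n^{-\beta/2},\label{eq:wrong}\\
\P\bigl(|\widehat\Delta_n|\le\lambda n^{-1/2}\bigr)&\le C(1+\lambda)n^{-\beta/2}.\label{eq:undecided}
\end{align}
\end{lemma}
\begin{proof}
The map $x\mapsto|x|^q$ is $q$-Lipschitz on $[-1,1]$. So replacing one argument of $W^q$, with distribution function $F$, by its empirical version changes $W^q$ by at most
\[
q\|F^--\widehat F^-\|_1=q\|F-\widehat F\|_1\le q\|F-\widehat F\|_\infty .
\]
Hence $|\widehat\Delta_n-\Delta|\le4q\max_{i\le3}\|F_i-\widehat F_i\|_\infty$. The inequality $\P(\|F-\widehat F\|_\infty\ge t)\le2e^{-2nt^2}$ of \cite{Massart} gives \eqref{eq:conc}.

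For a real variable $Z$ and $a>0$, we have $\E[e^{-aZ^2}]=\int_0^\infty e^{-x}\P(aZ^2\le x)\,dx$. By \eqref{eq:M} and \eqref{eq:three},
\begin{equation}\label{eq:laplace}
\E[e^{-a\Gamma^2}]\le Ca^{-\alpha/2},\qquad\E[e^{-a\Delta^2}]\le Ca^{-\beta/2}.
\end{equation}
The event in \eqref{eq:wrong} implies $|\widehat\Delta_n-\Delta|\ge|\Delta|+\lambda n^{-1/2}$. The event in \eqref{eq:undecided} implies $|\Delta|\le2\lambda n^{-1/2}$ or $|\widehat\Delta_n-\Delta|\ge|\Delta|/2$. In both cases, apply \eqref{eq:conc} given the inputs, then \eqref{eq:three} and \eqref{eq:laplace}.
\end{proof}

\subsection{Extremal examples}\label{ssec:codes}

The proof of Proposition \ref{prop:three} indicates what an extremal code should contain: a cluster of diameter $s$ and mass $s^{\alpha/2}$, in which a fixed fraction of the triples are tied up to $s^{3/2}$. To respect \eqref{eq:M}, the distances from an outside point to the cluster must still spread over a length $s$. We obtain both properties with two arcs, all the distances from one arc to the other being almost equal.

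\paragraph{The output laws}
For $z\in[0,1]^3$, let
\[
\nu_z=\frac14\delta_{z_1/4}+\frac14\delta_{(1+z_2)/4}+\frac{1+2z_3}8\delta_{3/4}+\frac{3-2z_3}8\delta_1 .
\]
Comparing quantile functions gives
\begin{equation}\label{eq:D}
W^q(\nu_z,\nu_{z'})=4^{-q-1}D(z,z'),\qquad D(z,z')=|z_1-z_1'|^q+|z_2-z_2'|^q+|z_3-z_3'| .
\end{equation}
The last two weights are at least $1/8$. Hence, if $z_1=z_1'$ and $z_2=z_2'$,
\begin{equation}\label{eq:chi}
\operatorname{KL}(\nu_{z'}\|\nu_z)\le\chi^2(\nu_{z'}\|\nu_z)\le(z_3-z_3')^2 .
\end{equation}

\paragraph{The clusters}
For $k\ge0$ and $v,g\in[0,1]$, put $s_k=8^{-k-1}$, $\eps_k=s_k^{q+1/2}$ and
\begin{align*}
h_k(v,g)&=s_k^q(1-v^q)+\eps_kg,\\
a_k(v,g)&=\bigl(3s_k+s_kv,\ 3s_k,\ 3s_k^q-h_k(v,g)\bigr),\\
b_k(v,g)&=\bigl(3s_k,\ 3s_k-s_kv,\ 3s_k^q+h_k(v,g)\bigr).
\end{align*}
The ranges $\cA_k$ of $a_k$ and $\cB_k$ of $b_k$ are the two \emph{groups} of \emph{cluster $k$}. We identify $z$ with $\nu_z$. The key identity is
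\begin{equation}\label{eq:key}
D\bigl(a_k(v,g),b_k(v',g')\bigr)=2s_k^q+\eps_k(g+g').
\end{equation}
Seen from $\cB_k$, the points of $\cA_k$ are thus ordered by $g$ alone. By \eqref{eq:chi}, learning $g$ takes about $\eps_k^{-2}$ runs.

\paragraph{The codes}
Suppose that the laws of $X_\bu$ and $X_{\sim\bu}$ have no atoms. Then there are measurable $[0,1]$-valued functions $\xi_1,\xi_2,\xi_3$ of $X_\bu$ and $\zeta_1,\zeta_2$ of $X_{\sim\bu}$ that are independent and uniform. Choose weights $m_k\ge0$ with
\begin{equation}\label{eq:weights}
\sum_{k\ge1}m_ks_k^{-\alpha/2}\le\frac14,\qquad m_0=\frac12-\sum_{k\ge1}m_k .
\end{equation}
The \emph{two-cluster weights of level $k\ge1$} are given by $m_k=s_k^{\alpha/2}/4$ and $m_j=0$ for $j\notin\{0,k\}$.

We use $\xi_1$ to select a group, so that $\cA_k$ and $\cB_k$ each have probability $m_k$.
\begin{itemize}
\item The \emph{null code} outputs the point of the selected group with parameters $(v,g)=(\xi_2,\xi_3)$.
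\item Let $\gamma=\gamma(\xi_3,\zeta_1,\zeta_2)$ be a $[0,1]$-valued function with uniform law. The \emph{$(k,\gamma)$-code} is the same, except that it uses $g=\gamma$ when the selected group is $\cA_k$.
\end{itemize}
We write $\gamma^\bu$ for the Pick-Freeze version of $\gamma$.

\begin{prop}\label{prop:codes}
\leavevmode
\begin{enumerate}
\item[(i)] There is $K_0=K_0(q)$ such that all these codes satisfy \eqref{eq:M} with $K=K_0$.
\item[(ii)] The null code has $S=1$. The $(k,\gamma)$-code has $1-S\ge3m_k^3\,\E|\gamma-\gamma^\bu|$.
\item[(iii)] Let $\kappa>1$, so that $\eta=\min\{1/(2q),\,q-(1+\alpha)/2\}$ is positive. For $k\ge C$ and the two-cluster weights of level $k$, the $(k,\gamma)$-code has $1-S\le3m_k^3\bigl(\E|\gamma-\gamma^\bu|+Cs_k^\eta\bigr)$.
\end{enumerate}
\end{prop}

With the two-cluster weights, \eqref{eq:key} gives $\P(|\Delta|\le\eps_k)\ge m_k^3=\eps_k^\beta/64$. So the exponent in \eqref{eq:three} is optimal.

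\section{Estimation with equal replications}\label{sec:equal}

\subsection{State of the art}\label{ssec:art1}

The \emph{$(N,n)$-design} of \cite{FKL} consists of $N$ independent Pick-Freeze pairs of inputs, with $n$ runs at each input. Let $(\widehat\mu_i,\widehat\mu_i^\bu)_{i\le N}$ be the resulting empirical measures, and put $T_{ijk}=T(\widehat\mu_i,\widehat\mu_j,\widehat\mu_k)$ and $T^\bu_{ijk}=T(\widehat\mu_i,\widehat\mu_j,\widehat\mu_k^\bu)$. Let $U_1,\dots,U_4$ be the respective averages, over distinct indices, of
\[
T_{ijk}T^\bu_{ijk},\qquad T_{ijk}T^\bu_{ijl},\qquad T_{ijk},\qquad T_{ijk}T_{ijl}.
\]
The estimator of \cite{FKL} is $\widehat S_{N,n}=(U_1-U_2)/(U_3-U_4)$, which we set to $0$ if $U_3=U_4$.

Let $\widehat S_{N,\infty}$ be the same statistic computed from the exact output laws. Its kernels are bounded, so $\sqrt N(\widehat S_{N,\infty}-S)$ converges in law to a centred Gaussian variable, of variance $\sigma^2\ge0$ say \cite[Theorem 2.4]{GKLM}. By \cite[Proposition 5.1]{FKL}, the same limit holds for $\widehat S_{N,n}$ if, for some $\delta(N)\to0$,
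\[
\P(|\Gamma|\le\delta(N))=o(N^{-1/2})\qquad\text{and}\qquad\E[W(\mu_1,\widehat\mu_1)]=o(\delta(N)N^{-1/2}).
\]
On $[0,1]$ we have $\E[W(\mu_1,\widehat\mu_1)]\le n^{-1/(2q)}$, and this order is attained by laws with a gap in their support, such as $\nu_z$. The resulting guarantee on $\cC$ is $n\gg N^{q+q/\alpha}$.

Lower bounds for equally replicated designs are known for other targets. These include the mixing law of a binomial mixture \cite{TKV,VKVK}, and the Wasserstein barycenter and quantile covariance kernel \cite{BHP}. The moment-matching method of these papers is used in the proof of Theorem \ref{th:design}.

\subsection{The threshold for the estimator based on U-statistics}

\begin{theorem}\label{th:clt}
Let $n=n(N)\to\infty$.
\begin{enumerate}
\item[(i)] For every code in $\cC$, $\widehat S_{N,n}-\widehat S_{N,\infty}=O_\P(n^{-1/(2\kappa)})$. Hence $\sqrt N(\widehat S_{N,n}-S)$ is bounded in probability if $\liminf n/N^\kappa>0$, and converges in law to $\mathcal N(0,\sigma^2)$ if $n/N^\kappa\to\infty$.
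\item[(ii)] Assume \eqref{eq:L} and $\liminf n/N^\kappa=0$. Then there is a code in $\cC$, not depending on $N$, for which $\sqrt N(\widehat S_{N,n}-S)\to-\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}

The code in (ii) is a null code with infinitely many clusters. It does not depend on $X_{\sim\bu}$, yet the estimator attributes to these inputs a total effect $1-\widehat S_{N,n}$ much larger than $N^{-1/2}$.

\subsection{A lower bound for all estimators}

One might hope to reduce $n$ by correcting the bias of $\widehat S_{N,n}$. The next result shows that, uniformly on $\cC$, the gain is at most logarithmic.

\begin{theorem}\label{th:design}
Assume \eqref{eq:L} and $\kappa>1$. For $N\ge C$, $n\ge1$, and any estimator $\widetilde S$ based on the inputs and outputs of the $(N,n)$-design,
\[
\sup_{\cC}\E|\widetilde S-S|\ge\frac{c}{\max(n,N)^{1/(2\kappa)}(\log N)^3}.
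\]
In particular, a worst-case error $O(N^{-1/2})$ requires $n$ to be at least of order $N^\kappa/(\log N)^{6\kappa}$.
\end{theorem}

\section{Estimation with arbitrary designs}\label{sec:any}

A \emph{sequential procedure} chooses the input of each run, and decides when to stop, using the past outputs and an independent source of randomness. After $\tau$ runs it returns an estimate $\widetilde S$. It is \emph{preassigned} if $\tau$ and the inputs depend only on the independent randomness. Procedures may use $q$, $\alpha$ and $K$.

\begin{definition}
$\Cseq(N)$ is the infimum of $\sup_\cC\E[\tau]$ over the sequential procedures such that $\sup_\cC\E|\widetilde S-S|\le N^{-1/2}$. The same infimum over preassigned procedures is $\Cpre(N)$.
\end{definition}

\subsection{State of the art}\label{ssec:art2}

By Lemma \ref{lem:pi}, estimating $S$ amounts to estimating the probability of an event that is itself decided by simulation. For such nested problems, Broadie, Du and Moallemi \cite{BDM} proposed to concentrate the replications on the doubtful cases. Giles and Haji-Ali \cite{GH} combined this idea with the multilevel method \cite{Giles}. They obtained the cost $N\log^2N$ under a margin condition of exponent one; see also \cite{HST}. The procedure of Section \ref{ssec:seq} is a version of theirs, tuned to the exponent of Proposition \ref{prop:three}.

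Whether sequential sampling helps depends on the target. For a population of noisily observed means, it beats equal replication when the median is sought \cite{WBHJT}. For the whole law of the means, in the $1$-Wasserstein distance, a preassigned multilevel design is already optimal \cite{Liu}. Like these two papers, we bound sequential procedures from below with the chain rule for the Kullback--Leibler divergence.

\subsection{Sequential designs}\label{ssec:seq}

\begin{theorem}\label{th:seq}
Assume \eqref{eq:L} and let $N\ge C$. If $\kappa>1$, then
\[
cN^{\kappa}\le\Cseq(N)\le CN^\kappa .
\]
If $q=\alpha=1$, then $cN\le\Cseq(N)\le CN\log^2N$. The upper bounds do not need \eqref{eq:L}.
\end{theorem}

\paragraph{Estimation}
Given three inputs, the \emph{comparison of level $\ell$} goes through the stages $j=0,1,\dots,\ell$. At stage $j$, it computes $\widehat\Delta_{4^j}$ from new runs. If $|\widehat\Delta_{4^j}|\ge(\ell-j)2^{-j}$, it stops and returns $\widehat T_{4^j}$. It always stops by stage $\ell$.

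Draw the four inputs that define $(\mu_1,\mu_2,\mu_3,\mu_3^\bu)$. Let $I_\ell$ be the indicator that the comparisons of level $\ell$ for $(\mu_1,\mu_2,\mu_3)$ and for $(\mu_1,\mu_2,\mu_3^\bu)$ disagree, and let $I_{-1}=0$. For a parameter $M\ge2$, put
\begin{equation}\label{eq:alloc}
L=\Bigl\lceil\frac\kappa2\log_2M\Bigr\rceil,\qquad M_\ell=\bigl\lceil M\,2^{-\beta\ell+(1-\beta)(L-\ell)}\bigr\rceil .
\end{equation}
Let $\overline Y_\ell$ be the mean of $M_\ell$ independent copies of $I_\ell-I_{\ell-1}$. The two terms of a copy use the same inputs, and different levels are simulated independently. The estimate is
\begin{equation}\label{eq:ml}
\widetilde S=1-3\sum_{\ell=0}^L\overline Y_\ell .
\end{equation}

\subsection{Preassigned designs}\label{ssec:pre}

\begin{theorem}\label{th:pre}
Assume \eqref{eq:L} and let $N\ge C$. If $q>1+\alpha/2$, then
\[
cN^{\kappa+1/6}\le\Cpre(N)\le CN^{\kappa+1/6}.
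\]
The lower bound holds for all $q\ge1$, and the upper bound does not need \eqref{eq:L}.
\end{theorem}

The factor $N^{1/6}$ is the inverse mass of the critical cluster, which a preassigned design cannot aim at. To lose no more than this factor, we reuse each empirical measure in many comparisons.

\paragraph{Estimation}
A \emph{record} of level $\ell$ is a Pick-Freeze pair of inputs with $4^\ell$ runs at each. An ordered triple of independent records provides $\mu_1$, $\mu_2$ and $(\mu_3,\mu_3^\bu)$. Let $J_\ell$ be the indicator of $\{\widehat T_{4^\ell}\ne\widehat T^\bu_{4^\ell}\}$ for this triple. Let $J_{\ell-1}$ be computed in the same way from the first $4^{\ell-1}$ runs at each input, with $J_{-1}=0$.

We draw $M_\ell$ records of level $\ell$, and let $\overline Y_\ell$ be the average of $J_\ell-J_{\ell-1}$ over \emph{all} ordered triples of distinct records. The estimate is again \eqref{eq:ml}. The values of $L$ and $M_\ell$ are given in Appendix \ref{app:pre}.

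\begin{remark}\label{rem:regular}
The extremal laws have gaps in their support, as do discrete outputs and outputs with separated regimes. Some such irregularity is needed for $q>1$. Suppose that all the quantile functions $F^-_{\mu_x}$ are $\Lambda$-Lipschitz. Then $W(\mu_x,\widehat\mu_x)$ is at most $\Lambda$ times the Kolmogorov statistic of a uniform sample. Lemma \ref{lem:conc} then holds with $(\Gamma,\alpha)$ in place of $(\Delta,\beta)$, with constants depending on $\Lambda$. Consequently, Theorem \ref{th:clt}(i) holds with $1/\alpha$ in place of $\kappa$.
\end{remark}

\section{Conclusion}

For bounded stochastic codes under the margin condition \eqref{eq:M} and assumption \eqref{eq:L}, one exponent, $\kappa=(2q+1)/(3\alpha)$, controls the cost of the Wasserstein ball index. The estimator of \cite{FKL} needs $N^\kappa$ replications at each input. When $\kappa>1$, the best sequential design needs $N^\kappa$ runs altogether. The obstacle is a small cluster of output laws in which many distances are almost equal.

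We have not determined the logarithmic factors in Theorem \ref{th:design} and in the case $q=\alpha=1$ of Theorem \ref{th:seq}, nor the preassigned cost for $q\le1+\alpha/2$. Our extremal codes are not continuous in the inputs, so we claim no lower bound for classes of smooth codes.

\appendix
\section{Proofs}

\subsection{Notation}

We write $a\asymp b$ when $cb\le a\le Cb$. For the codes of Section \ref{ssec:codes}, $(v_i,g_i)$ are the parameters of $\mu_i$, and $D_{ij}=D(\mu_i,\mu_j)$. Let $k(n)$ be the smallest $k$ such that $\eps_k\le n^{-1/2}$. For $k=k(n)$,
\begin{equation}\label{eq:kn}
\eps_k\asymp n^{-1/2},\qquad s_k^{3\alpha/2}\asymp n^{-1/(2\kappa)} .
\end{equation}

\subsection{Proof of Proposition \ref{prop:codes}}

\paragraph{Part (i)}
In this part, constants depend only on $q$. For all the codes considered, $(v,g)$ is uniform on $[0,1]^2$ given the group.

Cluster $k$ lies in $[2s_k,4s_k]^2\times[s_k^q,5s_k^q]$. Take a point in cluster $j$ and a point in cluster $k$, and let $\bar s=\max(s_j,s_k)$. Then $D\le2(4\bar s)^q+5\bar s^q\le(13\bar s)^q$. If $j<k$, each coordinate of the first point exceeds that of the second, by at least $\bar s$ for the first two coordinates.

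Fix $z$ in cluster $j$, and let $Z$ be the random point of a given group of cluster $k$. If $W(z,Z)$ belongs to a given interval of length $2t$, then $D(z,Z)$ belongs to a given interval of length at most $C\bar s^{q-1}t$. There are two cases.
\begin{itemize}
\item Let $j\ne k$, and fix $g$. The coordinates of $a_k$ are all nondecreasing in $v$, and those of $b_k$ are all nonincreasing. So the three terms of $D(z,Z)$ are monotone in $v$, in the same direction. One of them has a derivative of modulus at least $q\bar s^{q-1}s_k$.
\item Let $j=k$, and fix $v$. Then $D(z,Z)$ is piecewise affine in $g$, with at most two pieces and slopes $\pm\eps_k$.
\end{itemize}
Therefore, for every interval $I$ of length $2t$,
\begin{equation}\label{eq:anti}
\P(W(z,Z)\in I)\le\begin{cases}Ct/s_k&\text{if }j\ne k,\\ Ct/s_k^{3/2}&\text{if }j=k.\end{cases}
\end{equation}
Since $\min(1,x)\le x^\alpha$, this probability is in both cases at most $Q_k=Ct^\alpha s_k^{-\alpha}s_j^{-\alpha/2}$.

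Now condition on $\mu_1=z$ and on the groups of $\mu_2$ and $\mu_3$, which lie in clusters $k$ and $l$, say. The event $\{|\Gamma|\le t\}$ has conditional probability at most
\[
\min(Q_k,Q_l)\le\sqrt{Q_kQ_l}=Ct^\alpha(s_js_ks_l)^{-\alpha/2}.
\]
Summing over the groups gives $\P(|\Gamma|\le t)\le Ct^\alpha\bigl(\sum_{k\ge0}2m_ks_k^{-\alpha/2}\bigr)^3$. By \eqref{eq:weights}, the sum is at most $\sqrt8+1/2$.

\paragraph{Part (ii)}
For the null code $\mu_3^\bu=\mu_3$, so $\pi=0$. For the $(k,\gamma)$-code, consider
\[
E_k=\{\mu_1\in\cB_k,\ \mu_2\in\cA_k,\ \mu_3\in\cA_k\},\qquad\P(E_k)=m_k^3 .
\]
On $E_k$, \eqref{eq:key} gives $T=\ind_{\{g_3\le g_2\}}$ and $T^\bu=\ind_{\{g_3^\bu\le g_2\}}$. As $g_2$ is uniform and independent of $(g_3,g_3^\bu)$, we get $\P(T\ne T^\bu,E_k)=m_k^3\,\E|\gamma-\gamma^\bu|$. Apply Lemma \ref{lem:pi}.

\paragraph{Part (iii)}
Write $s,m,\eps$ for $s_k,m_k,\eps_k$. We must show that $\P(T\ne T^\bu,E_k^c)\le Cm^3s^\eta$. The points $\mu_3$ and $\mu_3^\bu$ coincide outside $\cA_k$. In $\cA_k$ they differ only in the third coordinate, by at most $\eps$. So $T\ne T^\bu$ implies
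\begin{equation}\label{eq:near}
\mu_3\in\cA_k\qquad\text{and}\qquad|D_{12}-D_{13}|\le\eps .
\end{equation}

First, let $\mu_1$ be in cluster $0$. Then $D_{13}\ge s_0^q$, so \eqref{eq:near} implies $|\Gamma|\le C\eps$. Apply \eqref{eq:anti} to $\mu_2$, given $\mu_1$ and $\mu_3$. Since $m\ge s/4$, this case contributes at most
\[
Cm(\eps+m\eps/s)\le Cm^2s^{q-1/2}\le Cm^3s^{q-(1+\alpha)/2}.
\]

Second, let $\mu_1$ be in cluster $k$. For large $k$, \eqref{eq:near} forces $\mu_2$ to be in cluster $k$ too. For $i=2,3$, put $\psi_i=|v_i-v_1|^q+|v_i^q-v_1^q|$ if $\mu_i$ is in the group of $\mu_1$, and $\psi_i=2$ otherwise. Then $|s^{-q}D_{1i}-\psi_i|\le2\sqrt s$, so \eqref{eq:near} implies $|\psi_2-\psi_3|\le5\sqrt s$.

Since $\mu_3\in\cA_k$, outside $E_k$ some $\mu_i$ with $i\in\{2,3\}$ is in the group of $\mu_1$. On either side of $v_1$, moving $v_i$ by $t$ changes $\psi_i$ by at least $t^q$. Given the groups and the other two $v$'s, the event $|\psi_2-\psi_3|\le5\sqrt s$ thus has probability at most $2(10\sqrt s)^{1/q}$. This case contributes at most $Cm^3s^{1/(2q)}$.\qed

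\subsection{Proof of Theorem \ref{th:clt}}

\paragraph{Part (i)}
We compare with the exact statistics, as in \cite[Appendix A.2]{FKL}. Let $U_l^\infty$ be the version of $U_l$ computed from the exact laws. Each kernel is a product of at most two comparisons. By \eqref{eq:wrong} with $\lambda=0$,
\[
\E|U_l-U_l^\infty|\le2\,\P(\widehat T_n\ne T)\le Cn^{-\beta/2}.
\]
Each $U_l$ and $U_l^\infty$ is a U-statistic of order at most $4$ with kernel in $[0,1]$, so its variance is at most $4/N$ \cite{Hoeffding}. By Lemma \ref{lem:pi}, both $U_3-U_4$ and $U_3^\infty-U_4^\infty$ tend to $1/6$ in probability. Finally, $u\mapsto(u_1-u_2)/(u_3-u_4)$ is Lipschitz on $\{u\in[0,1]^4:u_3-u_4\ge1/12\}$. This proves (i).

\paragraph{Part (ii)}
We first show that, for $n\ge C$ and every null code,
\begin{equation}\label{eq:bias}
\pi_n:=\P(\widehat T_n\ne\widehat T_n^\bu)\ge c\,m_{k(n)}^3 .
\end{equation}
Let $k=k(n)$. Fix inputs in the event $E_k\cap\{v_3\le1/2\}$, whose probability is $m_k^3/2$. Then $\mu_3^\bu=\mu_3$ and $|D_{12}-D_{13}|\le\eps_k\le n^{-1/2}$. Moreover, the third coordinate of $\mu_1$ exceeds that of $\mu_3$ by at least $h_k(v_3,g_3)\ge s_k^q/2$.

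Let $\lambda>1$ be a constant, and let $\mu_3^\pm$ be obtained by adding $\pm\lambda n^{-1/2}$ to the third coordinate of $\mu_3$. By \eqref{eq:kn}, $\lambda n^{-1/2}\le s_k^q/2$ for large $n$. So these measures are well defined, and $D(\mu_1,\mu_3^\pm)=D_{13}\mp\lambda n^{-1/2}$. The value of $\Delta$ at $(\mu_1,\mu_2,\mu_3^\pm)$ therefore has sign $\pm$ and modulus at least $4^{-q-1}(\lambda-1)n^{-1/2}$.

Let $P$ be the true law of the four samples. Let $Q$ be their law when the samples from $\mu_3$ and $\mu_3^\bu$ are drawn from $\mu_3^+$ and $\mu_3^-$ instead. By \eqref{eq:conc}, we can fix $\lambda=\lambda(q)$ so that $G=\{\widehat T_n=1,\widehat T_n^\bu=0\}$ has $Q(G)\ge1/2$. The Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
\frac14\le Q(G)^2\le P(G)\int\Bigl(\frac{dQ}{dP}\Bigr)^2dP\le P(G)\Bigl(1+\frac{\lambda^2}n\Bigr)^{2n}\le e^{2\lambda^2}P(G).
\]
This proves \eqref{eq:bias}.

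By assumption, we can choose $N_1<N_2<\cdots$ such that, with $n_i=n(N_i)$, the integers $k_i=k(n_i)\ge1$ increase strictly and $\sqrt{N_i}\,n_i^{-1/(2\kappa)}\ge16^i$. Put $m_{k_i}=2^{-i}s_{k_i}^{\alpha/2}/4$, and $m_k=0$ for the other $k\ge1$. These weights satisfy \eqref{eq:weights}. The corresponding null code belongs to $\cC$ and has $S=1$. By \eqref{eq:kn} and \eqref{eq:bias}, $\sqrt{N_i}\,\pi_{n_i}\ge c2^i$ for large $i$.

With probability tending to one,
\[
S-\widehat S_{N,n}=\frac{(U_3-U_1)+(U_2-U_4)}{U_3-U_4}.
\]
We have $\E[U_3-U_1]=\pi_n/2$ and $\E[U_2-U_4]=0$. So the numerator is $\pi_n/2+O_\P(N^{-1/2})$, while the denominator tends to $1/6$. Thus $\sqrt{N_i}(S-\widehat S_{N_i,n_i})\to\infty$ in probability.\qed

\subsection{Proof of Theorem \ref{th:design}}

An estimator may ignore some runs, so we can assume $n\ge N$. We use the two-cluster weights of level $k=k(n)$.

\paragraph{Two families of codes}
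Let $r=\lceil\log N\rceil$. Let $\phi_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, normalized by $\phi_j(1)=1$. These polynomials are orthogonal and satisfy
\[
|\phi_j|\le1,\qquad\int_0^1\phi_j^2=\frac1{2j+1},\qquad\Phi(x):=\int_0^x\phi_r=\frac{\phi_{r+1}(x)-\phi_{r-1}(x)}{2(2r+1)} .
\]
Let $\Psi_\pm$ be the quantile function of the density $1\pm\phi_r$, and let $\varsigma\in\{+,-\}$ be the sign of $\xi_3-1/2$. Cut $[0,1]$ into $N^3$ equal cells, and let $\iota$ be the index of the cell containing $\zeta_1$. For $\omega\in[0,1]^{N^3}$, define
\[
\gamma_{0,\omega}=\zeta_2+\omega_\iota\pmod1,\qquad\gamma_{1,\omega}=\Psi_\varsigma(\gamma_{0,\omega}).
\]
For each fixed $\omega$, both variables are uniform. Given $X_\bu$, their distribution functions are $x$ and $x+\varsigma\Phi(x)$. Two independent variables with distribution function $H$ have mean distance $2\int H(1-H)$. Hence $\E|\gamma-\gamma^\bu|$ equals $1/3$ for $\gamma_{0,\omega}$, and for $\gamma_{1,\omega}$ it equals
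\[
\frac13-2\int_0^1\Phi^2=\frac13-\frac1{(2r-1)(2r+1)(2r+3)} .
\]
Since $n\ge N$, we have $s_k^\eta\le CN^{-\eta/(2q+1)}=o(r^{-3})$. By Proposition \ref{prop:codes} and \eqref{eq:kn}, for large $N$ the index of every $(k,\gamma_{1,\omega})$-code exceeds that of every $(k,\gamma_{0,\omega'})$-code by at least
\begin{equation}\label{eq:gap}
c\,m_k^3r^{-3}\asymp n^{-1/(2\kappa)}(\log N)^{-3}.
\end{equation}

\paragraph{The two families cannot be told apart}
Draw $\omega$ uniformly, and condition on the $2N$ inputs of the design. Except with probability $2/N$, their $2N$ indices $\iota$ are distinct. In that case the values of $\gamma_{0,\omega}$ at these inputs are independent and uniform. So the $2N$ samples of size $n$ are independent in both families.

A sample outside $\cA_k$ has the same law in both families. For a sample in $\cA_k$ with parameter $v$, put $P_g=\nu_{a_k(v,g)}^{\otimes n}$. Its two laws are $\int P_g\,dg$ and $\int P_g(1+\varsigma\phi_r(g))\,dg$. As $\nu_{a_k(v,g)}$ is affine in $g$,
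\[
\int\frac{dP_g}{dP_0}\frac{dP_{g'}}{dP_0}\,dP_0=(1+\theta gg')^n,\qquad
\theta=\chi^2\bigl(\nu_{a_k(v,1)}\|\nu_{a_k(v,0)}\bigr)\le\eps_k^2\le\frac1n .
\]
By the Cauchy--Schwarz inequality, the squared $L^1$ distance between the two laws is at most
\[
\iint(1+\theta gg')^n\phi_r(g)\phi_r(g')\,dg\,dg'
=\sum_{j=0}^n\binom nj\theta^j\Bigl(\int_0^1g^j\phi_r(g)\,dg\Bigr)^2\le\sum_{j\ge r}\frac1{j!}\le\frac2{r!}.
\]
The two laws of the whole data are thus at total variation distance at most $2/N+N\sqrt{2/r!}$. This is at most $1/2$ for large $N$. Every test between the two families then errs with average probability at least $1/4$. Apply this to the test that compares $\widetilde S$ with the midpoint of the gap between the two sets of indices. For one of the codes, $\E|\widetilde S-S|$ is at least one eighth of the gap in \eqref{eq:gap}.\qed

\subsection{Proof of the lower bounds in Theorems \ref{th:seq} and \ref{th:pre}}

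For large $N$, let $k\ge1$ be the largest integer such that $(s_k^{\alpha/2}/4)^3\ge16N^{-1/2}$. Use the two-cluster weights of level $k$. Then
\[
m_k\asymp N^{-1/6},\qquad\eps_k^{-2}=s_k^{-(2q+1)}\asymp N^\kappa .
\]
Let $\P_0$ and $\P_1$ refer to the null code and to the $(k,\zeta_1)$-code. By Proposition \ref{prop:codes}, both codes are in $\cC$, and their indices differ by at least $m_k^3\ge16N^{-1/2}$.

Take a procedure with finite cost and worst-case error at most $N^{-1/2}$. Let $G$ be the event that $\widetilde S$ exceeds the midpoint of the two indices. Markov's inequality gives $\P_0(G)\ge7/8$ and $\P_1(G)\le1/8$.

Let $\tau_k$ be the number of runs made at inputs that select $\cA_k$. At the other inputs the two codes agree. At these inputs, the divergence between the two output laws is at most $\eps_k^2$, by \eqref{eq:chi}. Given the past, the decision to stop and the next input have the same law under both codes. By the chain rule, the divergence between the laws of the history up to $\min(\tau,t)$ is at most $\eps_k^2\,\E_0[\tau_k]$, for every integer $t$. Apply Pinsker's inequality to $G\cap\{\tau\le t\}$ and let $t\to\infty$. We obtain
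\[
\eps_k^2\,\E_0[\tau_k]\ge2(3/4)^2>1 .
\]
Hence $\E_0[\tau]\ge\E_0[\tau_k]\ge cN^\kappa$.

Now suppose that the procedure is preassigned. The argument above remains valid if the group is selected by $\xi_1+a\pmod1$, for any $a\in[0,1]$. A given input selects $\cA_k$ for a set of values of $a$ of measure $m_k$, and the design does not depend on $a$. So $\E_0[\tau_k]\le m_k\E[\tau]$ for some $a$. Therefore $\E[\tau]\ge cN^\kappa/m_k\ge cN^{\kappa+1/6}$.\qed

\subsection{Proof of the upper bound in Theorem \ref{th:seq}}

For the analysis, let the samples of all stages be drawn, whether they are used or not. By \eqref{eq:wrong}, the comparison of level $\ell$ differs from $T$ with probability at most
\[
C\sum_{j=0}^\ell e^{-c(\ell-j)^2}2^{-\beta j}\le C2^{-\beta\ell}.
\]
Stage $j+1$ is used only if $|\widehat\Delta_{4^j}|<(\ell-j)2^{-j}$. By \eqref{eq:undecided}, the expected number of runs of the comparison is at most
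\[
3+C\sum_{j=0}^{\ell-1}4^{j+1}(1+\ell-j)2^{-\beta j}\le C2^{(2-\beta)\ell}.
\]
The same bounds hold for $T^\bu$. Hence $|\E[I_L]-\pi|\le C2^{-\beta L}$ and $\E[(I_\ell-I_{\ell-1})^2]\le C2^{-\beta\ell}$.

By \eqref{eq:alloc}, $2^{-2\beta L}\asymp1/M$ and $4^L\asymp M^\kappa$. The number rounded up in $M_\ell$ is at least $1/2$, so rounding costs only a constant factor. Put $\Sigma=\sum_{j=0}^L2^{-(1-\beta)j}$. By Lemma \ref{lem:pi},
\begin{align*}
\E[(\widetilde S-S)^2]&\le C2^{-2\beta L}+C\sum_{\ell=0}^L\frac{2^{-\beta\ell}}{M_\ell}\le\frac{C\Sigma}M,\\
\E[\tau]&\le C\sum_{\ell=0}^LM_\ell\,2^{(2-\beta)\ell}\le C\Sigma M2^{(2-2\beta)L}\le C\Sigma M^\kappa .
\end{align*}
If $\kappa>1$, then $\Sigma\le C$, and we take for $M$ a large multiple of $N$. If $\kappa=1$, then $\Sigma=L+1$, and we take for $M$ a large multiple of $N\log N$.\qed

\subsection{Proof of the upper bound in Theorem \ref{th:pre}}\label{app:pre}

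The assumption $q>1+\alpha/2$ is equivalent to $3/(6\kappa+1)<1-1/q$. Also, $3/(6\kappa+1)<1/2$. We can therefore fix $\vartheta$ and $\lambda$ such that
\[
0<\vartheta<\min\{1/2,\ 1-1/q\},\qquad3/\vartheta<\lambda<6\kappa+1 .
\]
Put $w_\ell=2^{-\ell/(3\kappa)}$. We claim that, if $M_\ell\ge3/w_\ell$, then
\begin{equation}\label{eq:level}
\E\bigl|\overline Y_\ell-\E[\overline Y_\ell]\bigr|\le Cw_\ell^3(w_\ell M_\ell)^{-\vartheta}.
\end{equation}
For $\ell=0$ this follows from $\Var(\overline Y_0)\le3/M_0$. Let $\ell\ge1$. Write $w=w_\ell$, $M=M_\ell$, $Y=J_\ell-J_{\ell-1}$ and $s=w^{2/\alpha}$, so that $2^{-\ell}=s^{q+1/2}$.

\paragraph{Splitting by radius}
If $Y\ne0$, one of the four empirical comparisons that define $Y$ is wrong. For $j\ge0$, let $G_j$ be the event that $j$ is the smallest nonnegative integer for which some wrong comparison has radius at most $2^js$. The radius refers to the exact measures, as in the proof of Proposition \ref{prop:three}. Then $Y=\sum_jY\ind_{G_j}$. With $x_j=2^{j\alpha}$, we have
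\begin{equation}\label{eq:Gj}
\P(G_j)\le Cw^3x_j^{1-q}.
\end{equation}
For $j=0$ this follows from \eqref{eq:wrong}. For $j\ge1$, a comparison of radius larger than $2^{j-1}s$ has $|\Delta|\ge(2^{j-1}s)^{q-1}|\Gamma|$. By \eqref{eq:conc} and \eqref{eq:laplace}, the probability that a comparison has such a radius and is wrong is at most $C\bigl(2^{-\ell}(2^js)^{1-q}\bigr)^\alpha=Cw^3x_j^{1-q}$.

\paragraph{The fluctuation of each piece}
Fix $j$. Call two records \emph{close} if one of the two exact measures of the first is within $2^{j+1}s$ of one of the two exact measures of the second. On $G_j$, the three records are pairwise close. By \eqref{eq:ball}, a new record is close to a given one with probability at most $Cw\sqrt{x_j}$.

Consider two triples that share exactly $i\in\{1,2,3\}$ records. If both satisfy $G_j$, each of the $3-i$ other records of the second triple is close to a fixed shared record. So both satisfy $G_j$ with probability at most $C\,\P(G_j)(w\sqrt{x_j})^{3-i}$. Such pairs make up a fraction at most $CM^{-i}$ of all pairs of triples, and disjoint triples are independent.

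Let $\overline Y_{\ell,j}$ be the average of $Y\ind_{G_j}$ over all triples. Since $|Y|\le1$ and $wM\ge1$,
\[
\Var(\overline Y_{\ell,j})\le C\,\P(G_j)\sum_{i=1}^3\frac{(w\sqrt{x_j})^{3-i}}{M^i}\le\frac{Cw^5x_j^{2-q}}M .
\]
We also have $\E|\overline Y_{\ell,j}-\E[\overline Y_{\ell,j}]|\le2\P(G_j)$. Together with \eqref{eq:Gj}, these bounds give
\[
\E\bigl|\overline Y_{\ell,j}-\E[\overline Y_{\ell,j}]\bigr|
\le Cw^3x_j^{1-q}\min\Bigl\{1,\Bigl(\frac{x_j^q}{wM}\Bigr)^{1/2}\Bigr\}
\le Cw^3(wM)^{-\vartheta}x_j^{1-q+q\vartheta}.
\]
The exponent of $x_j$ is negative, so summing over $j$ proves \eqref{eq:level}.

\paragraph{Allocation}
Take $M_\ell=3\lceil w_\ell^{-1}(w_\ell/w_L)^\lambda\rceil$ for $0\le\ell\le L$. The expectations of the $\overline Y_\ell$ add up to $\E[J_L]$, and $|\E[J_L]-\pi|\le Cw_L^3$ by \eqref{eq:wrong}. Using \eqref{eq:level} and $4^\ell=w_\ell^{-6\kappa}$, we get
\begin{align*}
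\E|\widetilde S-S|&\le Cw_L^3+Cw_L^3\sum_{\ell=0}^L(w_\ell/w_L)^{3-\lambda\vartheta}\le Cw_L^3,\\
\tau=\sum_{\ell=0}^L2\cdot4^\ell M_\ell&\le Cw_L^{-6\kappa-1}\sum_{\ell=0}^L(w_\ell/w_L)^{\lambda-6\kappa-1}\le Cw_L^{-6\kappa-1}.
\end{align*}
Let $L$ be the smallest integer for which the first bound is at most $N^{-1/2}$. Then $w_L\asymp N^{-1/6}$, and $\tau\le CN^{\kappa+1/6}$.\qed

\begin{thebibliography}{99}

\bibitem{BHP} N.~Bourarach, G.~Heck and V.~Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.

\bibitem{BDM} M.~Broadie, Y.~Du and C.~C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.}, 57:1172--1194, 2011.

\bibitem{FKL} J.-C. Fort, T.~Klein and A.~Lagnoux. Global sensitivity analysis and Wasserstein spaces. arXiv:2007.12378, 2020. Numbering refers to the preprint.

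\bibitem{GKL} F.~Gamboa, T.~Klein and A.~Lagnoux. Sensitivity analysis based on Cram\'er--von Mises distance. \emph{SIAM/ASA J. Uncertain. Quantif.}, 6:522--548, 2018.

\bibitem{GKLM} F.~Gamboa, T.~Klein, A.~Lagnoux and L.~Moreno. Sensitivity analysis in general metric spaces. arXiv:2002.04465, version of January 2021.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.

\bibitem{GH} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7:497--525, 2019.

\bibitem{HST} A.-L. Haji-Ali, J.~Spence and A.~Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148, 2021.

\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Liu} Y.~Liu. Replication counts for estimating a distribution of means. arXiv:2612.50815, 2027.

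\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{Sobol} I.~M. Sobol. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Modeling Comput. Experiment}, 1:407--414, 1993.

\bibitem{TKV} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{VKVK} R.~K. Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{WBHJT} Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2211.01743.

\end{thebibliography}
\end{document}
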